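\documentclass[11pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Real}{\operatorname{Re}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\adeg}{\widetilde{\deg}}

\begin{document}

\title{Elementary Lower Bounds for Approximating Monomials\\ via Degree Halving}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a half-page proof that the monomial $x^n$ has approximate degree $\Omega(\sqrt n)$.
Earlier proofs rely on Fourier analysis (Newman and Rivlin, 1976), the Markov brothers' inequality (Sachdeva and Vishnoi, 2014), or quantum algorithms and lower bounds for Tsallis entropy estimation (Wang, 2025).
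Ours is an induction on the degree that uses one averaging identity and quotes no result.
It holds for every error $\varepsilon<\frac12$, the largest possible range.

Separately, we give a short proof of Wang's companion result on estimating the Tsallis entropy of integer order $q\ge2$.
It avoids quantum singular value transformation and sharpens the query complexity from $\widetilde\Theta(\frac1{\sqrt q\,\varepsilon})$ to $\Theta(\frac1{\sqrt q\,\varepsilon})$.
\end{abstract}

\section{Introduction}

For a function $f\colon A\to B$, let $\adeg_\varepsilon(f,A,B)$ be the least degree of a polynomial $p\colon A\to B$ with $|p(x)-f(x)|\le\varepsilon$ for all $x\in A$.
Newman and Rivlin \cite{NR76} showed that for $f(x)=x^n$ on $[-1,1]$ and small constant $\varepsilon$, this approximate degree is $\Theta(\sqrt n)$.
Sachdeva and Vishnoi \cite{SV14} gave a second proof of the lower bound.
Wang \cite{Wan25} found a third, through quantum computing, with the following main theorem.

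\begin{theorem}[{\cite[Theorem 1.5]{Wan25}}]\label{thm:wang}
Fix $0<\varepsilon<\frac1{2e}$. Then $\adeg_\varepsilon(x^n,[-1,1],\mathbb R)=\Omega(\sqrt n)$ as $n\to\infty$.
\end{theorem}

In Section~\ref{sec:intro-deg} we describe an elementary proof of this theorem.
In Section~\ref{sec:intro-q} we turn to the entropy estimator of \cite{Wan25}.
The two parts of this paper are independent.

\subsection{An elementary proof of lower bounds for approximating monomials}\label{sec:intro-deg}

\begin{theorem}[Lower bounds for approximating monomials, Theorem~\ref{thm:deg} simplified]\label{thm:main}
Let $0<\varepsilon<\frac12$ and $\gamma=\frac12-\varepsilon$. For every integer $n\ge1$,
\begin{equation}
\adeg_\varepsilon(x^n,[-1,1],\mathbb R)>\sqrt{\frac{\gamma\,n}{8\ln(1/\gamma)}}.
\end{equation}
\end{theorem}

For $\varepsilon<\frac1{2e}$ the right-hand side exceeds $\sqrt n/6$, which gives Theorem~\ref{thm:wang}.
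The variant for polynomials with values in $[-1,1]$ and $\varepsilon<\frac1e$ \cite[Theorem 6.2]{Wan25} follows as well.
The range $\varepsilon<\frac12$ cannot be enlarged, since $x^n$ is within $\frac12$ of the constant $\frac12$ for even $n$, and of $\frac x2$ for odd $n$.

The idea is as follows.
If $p$ approximates $x^n$, then $g(u)=p(1)-p(1-u)$ vanishes at $0$ and lies between two positive constants on $[\delta,1]$, where $\delta=O(1/n)$.
Fold $[0,1]$ at its midpoint, and define a new polynomial $h$ by
\[
h\bigl(4u(1-u)\bigr)=(1-u)\,g(u)+u\,g(1-u).
\]
The right-hand side is an average of two values of $g$, so $h$ obeys the same bounds on $[4\delta,1]$.
Each fold therefore \emph{halves the degree and quadruples $\delta$}.
The polynomial cannot become linear until $\delta$ has grown to a constant, and this accounts for the square root.
The complete proof is in Section~\ref{sec:deg}.

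We compare its ingredients with those of the earlier proofs.
\begin{itemize}
\item \textbf{The quantum proof.}
The argument of \cite{Wan25} combines block-encodings of density operators, quantum singular value transformation (QSVT) \cite{GSLW19}, the Hadamard test, amplitude estimation \cite{BHMT02}, and a quantum lower bound for distinguishing distributions \cite{Bel19}.
Section~\ref{sec:deg} needs none of them.

\item \textbf{The analytic proofs.}
The argument of \cite{NR76} is Fourier-analytic.
That of \cite{SV14} is short once Markov's inequality $|p'(1)|\le\deg(p)^2\max_{[-1,1]}|p|$ is granted.
However, the square root comes from that inequality, which needs its own proof by comparison with Chebyshev polynomials.
One may instead use the extremal growth of Chebyshev polynomials outside $[-1,1]$ (see \cite{SV14}).
This requires constructing them, counting sign changes, and estimating their growth.
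Section~\ref{sec:deg} uses no special polynomials, trigonometry, complex numbers, derivatives, or counting of roots.
Its only analytic fact is $1-u\le e^{-u}$.
\end{itemize}

\subsection{An optimal quantum estimator for Tsallis entropy}\label{sec:intro-q}

The Tsallis entropy of integer order $q\ge2$ of a quantum state $\rho$ is
\begin{equation}
\mathrm S_q(\rho)=\frac{1-\tr(\rho^q)}{q-1}.
\end{equation}
Probability distributions correspond to diagonal $\rho$.
The second result of \cite{Wan25} concerns estimating $\mathrm S_q(\rho)$ with additive error $\varepsilon$, given an oracle that prepares a purification of $\rho$.
It says that $O(\sqrt{\log(1/q\varepsilon)}/(\sqrt q\,\varepsilon))$ queries suffice and $\Omega(1/(\sqrt q\,\varepsilon))$ are necessary.
Our proof of Theorem~\ref{thm:main} bypasses these bounds, so we prove them separately, without the logarithm.

\begin{theorem}[Query complexity of Tsallis entropy estimation, Theorems~\ref{thm:upper} and~\ref{thm:lower} combined]\label{thm:query}
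For every integer $q\ge2$ and $0<\varepsilon\le\frac2{5q}$, estimating $\mathrm S_q$ with additive error $\varepsilon$ has quantum query complexity $\Theta(\frac1{\sqrt q\,\varepsilon})$, both for states and for distributions.
\end{theorem}

The only result we quote for this is amplitude estimation.
The binomial theorem replaces QSVT and polynomial approximation, and the triangle inequality replaces \cite{Bel19}.

\subsection{Related work}

\paragraph{Degree halving.}
Halving the degree of an even polynomial by substituting for $x^2$ is classical; see \cite{NT18} for its use with monomials.
In the variable $\theta$ given by $u=\sin^2(\theta/2)$, our map $g\mapsto h$ is the transfer operator of the Haar filter.
That such operators lower degrees is well known in wavelet theory \cite{CR90,Law91}.
The inequality in Lemma~\ref{lem:halving} can also be deduced from the extremal growth of Chebyshev polynomials.
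Our contribution is the inductive proof, which we have not seen used for this lower bound.

\paragraph{Powers of matrices.}
Lemma~\ref{lem:walk} combines two known ideas: the swap encoding of a density operator \cite{LC19}, and quantum fast-forwarding \cite{AS19}.
The latter rests on the random-walk expansion of $x^n$ that appears in \cite{SV14}.
It was combined with amplitude estimation in \cite{GTC21}, at the cost of logarithmic factors.

\paragraph{Multi-level estimation.}
Estimating dyadic parts of a mean separately is a standard device; see \cite{Mon15}.
The recent entropy estimators of \cite{CGL+26,HLZ+26} divide the spectrum into levels, whereas we divide the length of a walk.
For growing integer $q$, the best earlier bound we know is that of \cite{Wan25}, which is also the one recorded in \cite{Wan26}.

\paragraph{Query lower bounds.}
Theorem~\ref{thm:lower} uses the hybrid argument of \cite{BBBV97}.
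The hard instances are biased coins, as in \cite{Wan25}, where they are credited to \cite{CWYZ25}.

\subsection{Discussion}

Theorem~\ref{thm:main}, like Theorem~\ref{thm:wang}, is aimed at constant error.
Its bound does not grow as $\varepsilon\to0$, while the upper bound of \cite{SV14} is $O(\sqrt{n\log(1/\varepsilon)})$.
We leave two questions about the method.
\begin{itemize}
\item Can a different choice of weights in the fold recover the factor $\sqrt{\log(1/\varepsilon)}$?
\item Is there an equally short fold for polynomials controlled only on a grid, as in the approximate degree of the OR function?
\end{itemize}

\section{Lower Bounds for Approximating Monomials}\label{sec:deg}

We first show that a low-degree polynomial cannot rise quickly from zero and then level off.

\begin{lemma}[Degree halving]\label{lem:halving}
Let $0<a\le b$, let $\delta>0$, and let $k\ge0$ be an integer.
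Suppose that a real polynomial $g$ of degree at most $2^k$ satisfies
\[
g(0)=0\qquad\text{and}\qquad a\le g(u)\le b\quad\text{whenever }\delta\le u\le1.
\]
Then $4^k\delta\ge a/b$.
\end{lemma}

\begin{proof}
We use induction on $k$.
Let $k=0$. The claim is trivial if $\delta>1$. Otherwise, since $g$ is linear, $a\le g(\delta)=\delta g(1)\le\delta b$.

Let $k\ge1$.
The polynomial $(1-u)g(u)+ug(1-u)$ is unchanged by $u\mapsto1-u$, so its expansion in powers of $1-2u$ has only even powers.
As $(1-2u)^2=1-4u(1-u)$, there is a real polynomial $h$ with
\begin{equation}\label{eq:fold}
h\bigl(4u(1-u)\bigr)=(1-u)\,g(u)+u\,g(1-u).
\end{equation}
Comparing degrees gives $2\deg(h)\le2^k+1$, so $\deg(h)\le2^{k-1}$.
Setting $u=0$ gives $h(0)=0$.

Every $v$ with $4\delta\le v\le1$ equals $4u(1-u)$ for some $u\in[0,1]$.
Both $u$ and $1-u$ are then at least $u(1-u)\ge\delta$.
By \eqref{eq:fold}, $h(v)$ is a weighted average of two numbers in $[a,b]$, so $a\le h(v)\le b$.
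The induction hypothesis, applied to $h$ and $4\delta$, gives $4^{k-1}\cdot4\delta\ge a/b$.
\end{proof}

The main theorem follows, even if the approximation is required only on $[0,1]$.

\begin{theorem}[Lower bounds for approximating monomials]\label{thm:deg}
Let $0<\varepsilon<\frac12$, let $\gamma=\frac12-\varepsilon$, and let $n\ge1$.
If a real polynomial $p$ of degree $d$ satisfies $|p(x)-x^n|\le\varepsilon$ on $[0,1]$, then
\[
d^2>\frac{\gamma\,n}{8\ln(1/\gamma)}.
\]
\end{theorem}

\begin{proof}
Put $g(u)=p(1)-p(1-u)$ and $\delta=\ln(1/\gamma)/n$.
Then $g(0)=0$, and $g(u)$ is within $2\varepsilon$ of $1-(1-u)^n$ on $[0,1]$.
For $\delta\le u\le1$ we have $0\le(1-u)^n\le e^{-n\delta}=\gamma$, and hence
\[
\gamma=1-\gamma-2\varepsilon\le g(u)\le2.
\]
Also $g(1)\ge1-2\varepsilon>0$, so $d\ge1$.
Choose $k$ with $d\le2^k<2d$.
Lemma~\ref{lem:halving} gives $4d^2\delta>4^k\delta\ge\gamma/2$, which is the claim.
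\end{proof}

This completes the proof of Theorems~\ref{thm:main} and~\ref{thm:wang}.

\section{Quantum Query Complexity of Tsallis Entropy Estimation}\label{sec:quantum}

This section proves Theorem~\ref{thm:query}.

\subsection{Preliminaries}

An oracle for $\rho$ is an $m$-qubit unitary $\mathcal O$ on registers $\mathsf{AB}$ such that $\ket\psi=\mathcal O\ket0$ satisfies $\tr_{\mathsf B}(\ket\psi\bra\psi)=\rho$.
A query is one use of $\mathcal O$ or $\mathcal O^\dagger$, possibly controlled.
An estimator must succeed with probability at least $\frac23$ on every oracle.

\begin{theorem}[Amplitude estimation, {\cite[Theorem 12]{BHMT02}}, with the median of repeated runs]\label{thm:qae}
Let $V$ be an $r$-qubit unitary and let $0<\eta,\beta\le\frac12$.
The probability that the first qubit of $V\ket0$ is measured as $0$ can be estimated with additive error $\eta$ and failure probability at most $\beta$.
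This takes $O(\log(1/\beta)/\eta)$ queries to $V$ and $O(r\log(1/\beta)/\eta)$ other two-qubit gates.
\end{theorem}

\subsection{Upper bounds}

Take a second pair of registers $\mathsf A'\mathsf B'$, let $S$ swap $\mathsf A$ with $\mathsf A'$, and put
\[
\ket\Psi=\ket\psi_{\mathsf{AB}}\ket\psi_{\mathsf A'\mathsf B'},\qquad
\Pi=\ket\psi\bra\psi_{\mathsf{AB}}\otimes I_{\mathsf A'\mathsf B'},\qquad
W=(2\Pi-I)S.
\]
Since $2\ket\psi\bra\psi-I=\mathcal O(2\ket0\bra0-I)\mathcal O^\dagger$, the unitary $W$ costs two queries and $O(m)$ gates.

\begin{lemma}[Power traces from a random walk]\label{lem:walk}
Let $X$ be a sum of $q-1$ independent uniform signs, and let $K=|X|$. Then
\[
\tr(\rho^q)=\E\bigl[\Real\bra\Psi W^K\ket\Psi\bigr].
\]
\end{lemma}

\begin{proof}
Let $M=\frac12(W+W^{-1})=\Pi S+S\Pi-S$.
Expanding $S=\sum_{i,j}\ket i\bra j_{\mathsf A}\otimes\ket j\bra i_{\mathsf A'}$ gives
\[
M\Pi=\Pi S\Pi=\ket\psi\bra\psi_{\mathsf{AB}}\otimes\rho_{\mathsf A'}\otimes I_{\mathsf B'}.
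\]
Hence $M^{q-1}\ket\Psi=\ket\psi\otimes(\rho^{q-1}\otimes I)\ket\psi$, and so $\bra\Psi M^{q-1}\ket\Psi=\tr(\rho^q)$.
By the binomial theorem, $M^{q-1}=\E[W^X]$.
Finally, $\bra\Psi W^k\ket\Psi$ and $\bra\Psi W^{-k}\ket\Psi$ have the same real part.
\end{proof}

The walk typically has length $O(\sqrt q)$. Longer walks are rare, so their contribution can be estimated coarsely.

\begin{theorem}[Optimal quantum estimator]\label{thm:upper}
For every integer $q\ge2$ and $0<\varepsilon\le\frac1{q-1}$, one can estimate $\mathrm S_q(\rho)$ with additive error $\varepsilon$ using $O(\frac1{\sqrt q\,\varepsilon})$ queries and $O(\frac m{\sqrt q\,\varepsilon})$ two-qubit gates.
The circuits can be generated classically in time $\operatorname{poly}(q,m,1/\varepsilon)$.
\end{theorem}

\begin{proof}
It suffices to estimate $\tr(\rho^q)$ with error $\tau=(q-1)\varepsilon$.

\textbf{Step 1: Group the walk lengths.}
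Let $L=\lceil\sqrt q\rceil$, $I_0=[0,L)$, and $I_j=[2^{j-1}L,2^jL)$ for $j\ge1$.
Since $\E[K^2]=q-1\le L^2$, we have $w_j:=\Pr[K\in I_j]\le4^{1-j}$.
Keep only the finitely many $j$ with $w_j>0$.
By Lemma~\ref{lem:walk},
\[
\tr(\rho^q)=\sum_jw_j\mu_j,\qquad
\mu_j=\E\bigl[\Real\bra\Psi W^K\ket\Psi\bigm|K\in I_j\bigr]\in[-1,1].
\]

\textbf{Step 2: Build a Hadamard test for $\mu_j$.}
With $D=2^jL$, prepare
\[
\ket+\otimes\sum_{k\in I_j\cap\mathbb Z}\sqrt{\Pr[K=k]/w_j}\;\ket{1^k0^{D-k}}\otimes\ket\Psi.
\]
The middle register takes $D$ one-qubit rotations, each after the first controlled by the preceding qubit.
For $i=1,\dots,D$, apply $W$ controlled on both the first qubit and the $i$th qubit of the middle register.
Then apply a Hadamard gate to the first qubit.
It reads $0$ with probability $(1+\mu_j)/2$.
This circuit uses $O(D)$ queries, $O(mD)$ gates, and $O(m+D)$ qubits.

\textbf{Step 3: Estimate and add.}
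Let $\eta_j=3^j\tau/16$.
If $\eta_j\ge1$, set $\tilde\mu_j=0$.
Otherwise use Theorem~\ref{thm:qae} to obtain $\tilde\mu_j$ within $\eta_j$ of $\mu_j$, with failure probability at most $2^{-j-3}$.
With probability at least $\frac34$ all the estimates succeed, and then
\[
\Bigl|\sum_jw_j\tilde\mu_j-\tr(\rho^q)\Bigr|\le\sum_{j\ge0}4^{1-j}\eta_j=\tau.
\]
The number of queries is
\[
O\Bigl(\sum_{j\ge0}\frac{(j+1)2^jL}{\eta_j}\Bigr)
=O\Bigl(\frac L\tau\sum_{j\ge0}(j+1)\bigl(\tfrac23\bigr)^j\Bigr)
=O\Bigl(\frac1{\sqrt q\,\varepsilon}\Bigr),
\]
and the number of gates is at most $O(m)$ times this bound.
The rotation angles in Step 2 are determined by ratios of sums of the coefficients $\binom{q-1}i$.
In polynomial time, all gates can be specified to an inverse-polynomial precision that changes the success probability by at most $\frac1{12}$.
\end{proof}

\subsection{Lower bounds}

Since $\frac25>\frac1e$, the next theorem covers both parameter ranges of \cite[Theorems 5.3 and 5.4]{Wan25}.

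\begin{theorem}[Quantum lower bound]\label{thm:lower}
For every integer $q\ge2$ and $0<\varepsilon\le\frac2{5q}$, estimating $\mathrm S_q$ with additive error $\varepsilon$ requires at least $\frac1{45\sqrt q\,\varepsilon}$ queries, even for distributions on two points.
\end{theorem}

\begin{proof}
Let $R_\theta$ be the plane rotation by $\theta$.
Then $\mathcal O_\theta=\mathrm{CNOT}\,(R_\theta\otimes I)$ is an oracle for the distribution $(\cos^2\theta,\sin^2\theta)$, whose Tsallis entropy we call $H(\theta)$.
In operator norm, $\|\mathcal O_\theta-\mathcal O_\phi\|\le|\theta-\phi|$, and the same holds for inverse and controlled queries.

Define $\theta_*\in(0,\frac\pi4]$ by $\sin^2\theta_*=\min\{\frac12,\frac2q\}$, so that $\theta_*\le\frac\pi2\sin\theta_*<3/\sqrt q$.
We have $H(0)=0$ and $H(\theta_*)>\frac4{5q}$.
Indeed, $H(\theta_*)$ equals $\frac12$ for $q=2$ and $\frac38$ for $q=3$, while for $q\ge4$,
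\[
(1-2/q)^q+(2/q)^q\le e^{-2}+2^{-4}<\tfrac15.
\]
Cut $[0,\theta_*]$ into $N=\lfloor\frac2{5q\varepsilon}\rfloor\ge\frac1{5q\varepsilon}$ equal intervals.
One of them, say $[\theta,\phi]$, satisfies
\[
H(\phi)-H(\theta)>\frac4{5qN}\ge2\varepsilon,\qquad
\phi-\theta=\frac{\theta_*}N\le15\sqrt q\,\varepsilon.
\]

Consider a $T$-query estimator, with its measurements deferred to the end.
Its output is within $\varepsilon$ of $H(\theta)$ with probability at least $\frac23$ on $\mathcal O_\theta$, and at most $\frac13$ on $\mathcal O_\phi$.
The two final states therefore have trace distance, and hence Euclidean distance, at least $\frac13$.
Replacing the queries one at a time shows that their Euclidean distance is at most $T(\phi-\theta)$.
Thus $15\sqrt q\,\varepsilon\,T\ge\frac13$.
\end{proof}

\end{document}
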